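# Learning Miss Costs That Depend on the Policy: Minimax Regret of Edge Caching with a Shared LRU Parent

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge cache pays less for a miss when an intermediate cache holds the requested item. Regret analyses of cost-aware caching treat the probability of this event as a fixed property of the item. However, the intermediate cache is filled by the edge's own misses, so the costs being learned depend on the learner. We study this feedback for an exact LRU intermediate cache of unknown size, shared with hidden clients. The edge may buy samples of those clients' traffic at a fee κ ≤ 1. We prove that the minimax regret over a horizon n is √n + κ^{1/5}n^{3/5}, up to factors polynomial in log n and the edge capacity. The bounds are uniform in the catalog size and the intermediate capacity. Square-root regret is therefore attainable with free traffic information, impossible at any fixed positive fee, and impossible from observed costs alone. We also prove that, when the other clients request different content, a static edge cache is optimal among all online policies.**

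## I. Introduction

Quan, Eryilmaz and Shroff [1] asked how an edge cache should act when its miss costs are unknown. In their architecture a miss is served either by an intermediate cache, which we call the *parent*, or by a more expensive backend. They designed a lower-confidence-bound policy, KL-LCB, and proved it asymptotically optimal.

Their model assumes that item $i$ is absent from the parent with a fixed probability $q_i$. An actual parent responds to the requests it receives. When the edge stores an item, the parent stops seeing the edge's requests for it, may evict it, and uses the space for something else. Storing one item thus changes the miss costs of the others. The size of this effect depends on whether other clients keep the item in the parent anyway, and the edge does not see their requests.

We determine the cost of learning in this setting. Our contributions are as follows.

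- We show that a static set is an optimal online policy when the other clients request different content (Section II). We also show that ranking items by popularity times miss cost fails with only three items (Section III).
- We prove a regret lower bound of order $\min\{\kappa,1\}^{1/5}(Kn)^{3/5}/\log^2 n$, where $K$ is the edge capacity and $\kappa$ is the price of one traffic sample. It covers policies that buy nothing (Section IV).
- We give a policy that matches the lower bounds in both $n$ and $\kappa\in[0,1]$. Its main ingredient is a low-dimensional linear representation of the exact LRU hit rate, for any parent size (Section V).

Related Works: For exogenous miss costs, [1] gives the optimal logarithmic regret. Zhu et al. [2] and Yang et al. [3] give $\sqrt n$ bounds with factors that depend on the catalog size. Levy et al. [4] treat adversarial requests, again with fixed cost distributions. The filtering of requests by a lower cache is well known from modeling and simulation [5], [6]. Coordination across levels has been studied through offline bounds [7] and reinforcement learning [8]. We know of no earlier regret characterization for an edge with an LRU parent. Our first theorem is a two-level counterpart of a classical result of Aho, Denning and Ullman [9].

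Paying the parent for information was suggested in [1, Sec. VI-B], and paid bandit observations are studied in [10]. We borrow phased elimination for misspecified linear bandits from [11] and the averaging argument for lower bounds from [12]. Our representation is related in spirit to the low-dimensional approximation of sums of indicators [13].

## II. Problem Formulation

### A. System Model

There are $N$ unit-size items. *Edge requests* for item $i$ form a Poisson process of rate $p_i\ge0$, with $\sum_ip_i=1$. Other clients send *cross requests* for $i$ directly to the parent at Poisson rate $b_i\ge0$. All processes are independent and run on the whole time axis. The horizon $n$ is known. We assume $\sum_ib_i\le n$, so the parent carries at most $n+1$ times the edge's traffic.

A *touch* is a cross request or an edge miss. The *age* of an item is the time since its last touch. The parent runs LRU with $M\ge1$ slots, so it holds the $M$ youngest items.

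The edge is empty until time 0. Afterwards it holds a set $S_t$ with $|S_t|\le K$, and we call the other items *free*. It may evict at any time. As in [1], it may load an item only when that item has just missed. A request costs $c_0$, $c_1$ or $c_2$ when served by the edge, the parent or the backend. We subtract $c_0$ from every request and write
$$a=c_1-c_0>0,\qquad g=c_2-c_1>0 .$$

The edge observes its own requests and their costs. It does not know $N$, $M$, $p$ or $b$. For a fee $\kappa$ it may make a *lookup* for an item $i$. This returns an independent $\mathrm{Exp}(b_i)$ sample, equal to $\infty$ if $b_i=0$, and models one inter-request time from an access log. The value $\kappa=\infty$ forbids lookups and gives the feedback of [1].

### B. Static Sets and Regret

In the *static system $S$*, the edge holds $S$ at all times. The ages $A_i$ are then independent exponentials with rates $\nu_i=b_i+p_i\mathbf 1(i\notin S)$. Let $q_i(S)$ be the probability that at least $M$ items are younger than $i$. The cost rate and the parent's hit rate are
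$$G(S)=\sum_{i\notin S}p_i\bigl(a+gq_i(S)\bigr),\qquad U(S)=\sum_{i\notin S}p_i\bigl(1-q_i(S)\bigr).$$
Thus $G(S)=(a+g)(1-p(S))-gU(S)$, where $p(S)=\sum_{i\in S}p_i$. With $G^*=\min_{|S|\le K}G(S)$, define
$$Regret(n)=\mathbb E[\text{costs and fees in }(0,n]]-nG^* .$$

A dynamic policy can influence the parent, so the static benchmark needs some justification.

**Lemma 1.** *Let $V$ be a set of items with $b_i=0$. Under any online policy, the expected number of backend fetches of items of $V$ in $(0,n]$ is at least*
$$\mathbb E\int_0^n\sum_{i\in V\setminus S_t}p_i\,q_i(S_t)\,dt-M .$$

The proof is in Appendix A. Taking $V=\{i:p_i>0\}$ gives our first theorem.

**Theorem 1.** *Suppose $p_ib_i=0$ for all $i$. Then every online policy has $Regret(n)\ge-gM$, even if it knows all parameters and sees the parent's state.*

Throughout, $n$ is sufficiently large and $\ell=\lceil\log n\rceil$. The positive constants $c$ and $C$ depend only on $a$ and $g$ and may change between occurrences. The notation $\tilde O$ hides a factor $(K\ell)^{O(1)}$, which never depends on $N$ or $M$.

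## III. Motivations and Challenges

### A. Motivation: Failure of Cost-Based Indices

Take $K=1$, $M=2$ and three items. Let $p=\lambda(1+g/(2a),1,1)$ and $b=\lambda(1,0,0)$, where $\lambda$ normalizes $p$.

If the edge holds item 1, all three items touch the parent at the same rate, so $G(\{1\})=\lambda(2a+2g/3)$. If it holds item 2, the other two items fit in the parent, so $G(\{2\})=\lambda(2a+g/2)$. Holding item 2 is better.

Yet KL-LCB holds item 1 forever with positive probability. Up to a common normalization, its index for item 1 is at least $a$ times that item's request count. While item 1 is held, the index of each other item is at most that item's accumulated miss cost. These two quantities grow at rates $\lambda(a+g/2)$ and $\lambda(a+g/3)$. By the ergodic theorem their difference is almost surely bounded below. A long enough initial run of requests for item 1 therefore keeps the difference positive forever, with positive probability.

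The index omits the value of the parent slot that an item releases.

### B. Key Challenge: Learning the Value of Released Space

The following informal calculation explains the exponent. Let $K=1$, and let $R$ popular items have equal popularity. While free, they almost always hit in the parent, so their own costs do not distinguish them. One of them has slightly less cross traffic, and holding it saves $\Delta$ per unit time. The edge has three options.

- It can ignore the difference, at cost $n\Delta$.
- It can hold each candidate in turn and measure the total cost, at cost about $R/\Delta$.
- It can estimate each cross rate to relative precision $R\Delta$ by lookups, at cost about $\kappa/(R\Delta^2)$.

The three costs are equal at $\kappa^{1/5}n^{3/5}$. A lower bound must show that the detailed pattern of hits and misses offers no shortcut. An upper bound must handle about $R^K$ sets that interact nonlinearly through an unknown parent.

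## IV. Regret Lower Bound

**Theorem 2.** *Let $\kappa\in[0,\infty]$ and $\kappa'=\min\{\kappa,1\}$. Let $R$ be an integer with*
$$\max\{100K,\ell^2\}\le R\le2\kappa'^{\,2/5}(Kn)^{1/5}. \tag{1}$$
*For every policy there is an instance with $O(R\ell)$ items on which*
$$Regret(n)\ge c\sqrt{KRn}/\ell^2 .$$
*Moreover, for every $\kappa$ and $K\le n$, every policy has regret at least $c\sqrt{n/K}$ on some instance.*

The proof is in Appendix B. We make three remarks.

- The largest admissible $R$ gives $c\,\kappa'^{\,1/5}(Kn)^{3/5}/\ell^2$.
- The first bound holds even if the policy knows $M$ and all popularities.
- In the hard instances, the total cross traffic is smaller than the edge's own traffic.

## V. A Minimax-Optimal Edge Caching Policy

### A. The Policy

The edge stays empty until time $\sqrt n$. It then works in epochs $(t,2t]$ for $t=\sqrt n,2\sqrt n,4\sqrt n,\dots$, stopping at $n$. To *play* $S$ means to evict everything outside $S$ and to load each item of $S$ at its next miss. Set $\Lambda=C\ell$ and $\Gamma=(K\ell)^C$, with sufficiently large constants.

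We use the following fact from optimal design [11]. Every finite subset of $\mathbb R^d$, $d\ge3$, carries a distribution on at most $4d\log\log d+16$ points whose second-moment matrix $\Sigma$ satisfies $x^\top\Sigma^{-1}x\le2d$ on the whole set. Inverses are taken on the span. Put $d'=2\lceil4d\log\log d+16\rceil$. Take $\lceil\rho d'/2\rceil$ copies of each point of weight $\rho$, and pad to $d'$ points. The uniform distribution on this list satisfies $x^\top\Sigma^{-1}x\le4d$. We call such a list a *design*.

**Algorithm 1: one epoch $(t,2t]$.**

1. Let $\hat p_i$ be the number of edge requests for $i$ in $(0,t]$, divided by $t$. Let $\bar p$ be the $K$th largest $\hat p_i$, or 0 if there is none. If $\bar p\le\Gamma/\sqrt t$, play $\{i:\hat p_i>\Gamma/\sqrt t\}$ for the whole epoch and skip the remaining steps.
2. Define
$$F=\{i:\hat p_i>\Lambda\bar p\},\qquad J=\{i:\bar p/\Lambda\le\hat p_i\le\Lambda\bar p\},$$
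$$\mathcal A=\{S:F\subseteq S\subseteq F\cup J,\ |S|=K\},\qquad\mathcal P=\{i:\hat p_i\ge t^{-1/2}\}.$$
3. Put $B=\sqrt t+\kappa^{1/5}t^{3/5}$. Make $Q=\lceil\bar p\min\{t,B/\kappa\}\rceil$ lookups for each $j\in J$. Let $\hat b_j$ be the reciprocal of their mean.
4. Put $s=1$ if $\bar p\ge t/B^2$, and $s=0$ otherwise. Compute the features $\phi(S)\in\mathbb R^d$ of Lemma 3, with the coordinates $1$ and $\hat p(S)$ appended. Set
$$\zeta=(K\ell)^C\bigl(t^{-1/2}+\bar p\,Q^{-(s+1)/2}\bigr).$$
5. Start with all of $\mathcal A$ active. In phase $r=1,2,\dots$, until the epoch ends:
   - Choose a design for the active sets.
   - For each $S$ in the design, make a *run*. Play $S$ for a warm-up of length $u=C\ell\sqrt t$, then for a measuring period of length $4^r$. If $X$ edge requests for items of $\mathcal P$ hit in the parent during that period, record $y=(a+g)(1-\hat p(S))-gX/4^r$.
   - Predict the value of every active set by least squares on $\phi$.
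   - Repeat the runs and predictions $\lceil CK\ell\rceil$ times, and take each set's median prediction.
   - Discard the sets whose median exceeds the smallest by more than $2e_r$, where $e_r=C\ell2^{-r}+3\zeta\sqrt d$.

### B. Regret Upper Bound and Minimax Optimality

**Theorem 3.** *For $0\le\kappa\le1$, Algorithm 1 satisfies, on every instance,*
$$Regret(n)\le\tilde O\bigl(\sqrt n+\kappa^{1/5}n^{3/5}\bigr).$$

If no integer satisfies (1), then $\kappa^{1/5}n^{3/5}=\tilde O(\sqrt n)$. Theorems 2 and 3 therefore give the main result.

**Corollary 1.** *For $0\le\kappa\le1$ and $K\le n$, the minimax regret is $\sqrt n+\kappa^{1/5}n^{3/5}$ up to a factor $(K\log n)^{O(1)}$.*

### C. Proof of Theorem 3

Call the estimates *accurate* if, in the current and all earlier epochs,
$$|\hat p_i-p_i|\le C\bigl(\sqrt{p_i\ell/t}+\ell/t\bigr)\ \text{ for all } i,\qquad|\hat b_j-b_j|\le Cb_j\sqrt{\ell/Q}\ \text{ for } j\in J .$$
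Since $Q\ge\Gamma$, Chernoff bounds give accuracy with probability $1-n^{-10}$. No dependence on $N$ arises. At most $n^2$ items have $p_i\ge n^{-2}$, and the probability that any other item receives $k$ requests is at most $\sum_{p_i<n^{-2}}(p_it)^k\le n^{2-k}$.

Events of probability at most $n^{-5}$ contribute $O(1)$ to the expected service cost, by Cauchy–Schwarz, and we discard them. On accurate estimates, $|J|\le2\Lambda/\bar p$.

We need four lemmas, proved in Appendices C–F. Let $\omega(x)=x(2+\log(1/x))$ and $\omega(0)=0$. This function increases on $[0,1]$.

**Lemma 2.** *In a static system, raise the touch rate of one item $j$ by $x\le1$. For any set $V$ of free items other than $j$, the sum $\sum_{i\in V}p_i(1-q_i)$ decreases by an amount between $0$ and $\min\{\max_{i\in V}p_i,\ \omega(x)\}$. In particular, for $j\notin S$,*
$$ap_j\le G(S)-G(S\cup\{j\})\le(a+g)p_j+g\,\omega(p_j). \tag{2}$$

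**Lemma 3.** *For $s\in\{0,1\}$, one can compute from the estimates a map $\phi:\mathcal A\to\mathbb R^d$ with the following property. If the estimates are accurate, then $d=\tilde O(\bar p^{-s})$, and some $\theta$ satisfies*
$$|U(S)-\theta\cdot\phi(S)|\le\tilde O\bigl(\bar p\,Q^{-(s+1)/2}\bigr)+1/n\qquad\text{for all }S\in\mathcal A .$$

**Lemma 4.** *In a static system, let $V$ be a set of free items with $p_i\ge1/n$. Let $X$ count the edge requests for $V$ that hit in the parent during $(0,z]$, where $1\le z\le n$. Then $\operatorname{Var}X\le C\ell^2z$.*

**Lemma 5.** *On accurate estimates, $\mathcal A$ contains every optimal set. Outside an event of probability $n^{-6}$, the counts $X$ of a phase coincide with independent counts from the corresponding static systems. Apart from fees and an additive $\tilde O(\sqrt t)$, the regret of the epoch is at most*
$$\mathbb E\sum_{\text{runs}}(\text{measuring time})\cdot\bigl(G(S)-G^*\bigr).$$

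*Proof of Theorem 3.* Fix an epoch. If Step 1 applies, there are no runs, and Lemma 5 gives regret $\tilde O(\sqrt t)$. Assume it does not apply.

Items outside $\mathcal P$ have $p_i\le2t^{-1/2}$. By Lemma 2, their total hit rate varies by $\tilde O(t^{-1/2})$ over $\mathcal A$. So $\mathbb Ey$ differs from $G(S)$ by a constant independent of $S$, plus $\tilde O(t^{-1/2})$. By Lemma 3, both $\mathbb Ey$ and this shift of $G(S)$ are within $\zeta$ of one linear function of $\phi(S)$.

The least-squares prediction at $S$ is $\sum_k\alpha_ky_k$, where $\alpha_k=\phi(S)^\top\Sigma^{-1}\phi(S_k)/d'$. The design property gives $\sum_k\alpha_k^2\le4d/d'$, and hence $\sum_k|\alpha_k|\le2\sqrt d$. The bias is therefore at most $3\zeta\sqrt d$. By Lemma 4 the variance is at most $C\ell^24^{-r}$.

Since $|\mathcal A|\le n^{O(K)}$, Chebyshev's inequality and the median step make all errors at most $e_r$, with probability $1-n^{-10}$. An optimal set then stays active, and every survivor of phase $r$ has $G(S)-G^*\le4e_r$.

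Phase $r$ has total measuring time at most $\min\{t,\tilde O(d4^r)\}$. The fees are $\kappa Q|J|\le2\Lambda B\sum_i\hat p_i$, with expectation $\tilde O(B)$. Summing over the $O(\ell)$ phases, the regret of the epoch is
$$\tilde O\Bigl(B+\sqrt{dt}+t\sqrt d\;\bar p\,Q^{-(s+1)/2}\Bigr).$$

If $s=0$, then $d=\tilde O(1)$ and $\bar p<t/B^2$. Using $B^{5/2}\ge\kappa^{1/2}t^{3/2}$,
$$t\bar p\,Q^{-1/2}\le\sqrt{t\bar p}+t\sqrt{\bar p\kappa/B}\le\sqrt t+\kappa^{1/2}t^{3/2}B^{-3/2}\le2B .$$

If $s=1$, then $\sqrt{dt}=\tilde O(\sqrt{t/\bar p})\le\tilde O(B)$, and
$$t\sqrt{\bar p}/Q\le\bar p^{-1/2}+\frac{t\kappa}{B\sqrt{\bar p}}\le\frac B{\sqrt t}+\kappa\sqrt t\le2B .$$

Every epoch thus has regret $\tilde O(B)$. The initial period costs $O(\sqrt n)$, and summing over the epochs proves the theorem. □

## VI. Discussion

### A. Sharing a Parent versus Sharing Content

Suppose the other clients are known to request different content. Every lookup would return $\infty$, so Algorithm 1 can run with $\kappa=0$ and make none. By Theorems 1 and 3, it then comes within $\tilde O(\sqrt n)+gM$ of every online policy, using only its own requests and costs. The exponent $3/5$ is thus caused by overlap in content.

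### B. Dependence on the Catalog

The asymptotic regret in [1] does not grow with the number of suboptimal items, because their misses reveal their value at no extra cost. Here those misses do not reveal how much parent space an item would release. Theorem 2 shows that the regret can grow like the square root of the number of candidates, up to the limit in (1).

### C. What Remains Open

For overlapping content our upper bound uses lookups, so at $\kappa=\infty$ we prove only the lower bound. For such content we also do not prove that static sets are optimal among dynamic policies. The dependence on $K$ is determined only up to a polynomial. Finally, Algorithm 1 enumerates $\mathcal A$, so its running time is exponential in $K$.

## VII. Conclusion

When the parent responds to the edge's misses, an item's value includes the space it releases for other items. For an LRU parent, learning this value has minimax regret $\sqrt n+\kappa^{1/5}n^{3/5}$, up to factors polynomial in $K$ and $\log n$. This quantifies the benefit of sharing traffic statistics between cache levels.

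## Appendix A: Proof of Lemma 1

Consider an edge miss for $i\in V$ at time $x$. Let $S$ be the edge content just before it, and let $x'$ be the time of the next edge request for $i$. Call the miss *doomed* if at least $M$ items $k\ne i$ have, during $(x,x')$, either a cross request or, for $k\notin S$, an edge request. By memorylessness, the conditional probability that the miss is doomed is $q_i(S)$.

All of these items are touched during $(x,x')$, whatever the policy does. Indeed, an item outside $S$ cannot be loaded without first missing. Item $i$ is not touched in that interval, since $b_i=0$. So after a doomed miss, the next touch of $i$ is a backend fetch.

Each parent hit on $V$ in $(0,n]$ is therefore either the first touch of one of the at most $M$ items present at time 0, or the touch following a miss that was not doomed. Hence the number of backend fetches is at least the number of doomed misses minus $M$. Misses of $i$ have intensity $p_i\mathbf 1(i\notin S_t)$, and taking expectations proves the claim. □

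## Appendix B: Proof of Theorem 2

Condition (1) implies $R\le n^{1/4}$. For a small constant $\alpha$, set
$$M=6R\ell,\quad L=20M,\quad\beta=\frac{10^{-3}}{\ell},\quad b=\frac\beta L,\quad\varepsilon=\frac{\alpha R^{3/2}}{\sqrt{Kn}} .$$
Then $\alpha n^{-1/2}\le\varepsilon\le\alpha n^{-1/8}$. There are three kinds of items.

| Kind | Number | Edge rate | Cross rate |
|---|---|---|---|
| hot | $R$ | $1/(2R)$ | $b$ if *ordinary*, $(1-\varepsilon)b$ if *good* |
| cold | $10M$ | $1/(20M)$ | $0$ |
| foreign | $R$ | $0$ | $b$ |

For a hot item $j$, let $H_j$ be the time it is held during $(0,n]$. Let $X_j$ be the number of its edge requests served by the backend, and $Q_j$ the number of its lookups.

**Lemma 6.** *If at most $K$ items are good, then with $\Delta=c\varepsilon/(R\ell^2)$,*
$$Regret(n)\ge\Delta\sum_{j\text{ good}}(n-\mathbb EH_j)+\sum_{j\text{ hot}}\bigl(g\,\mathbb EX_j+\kappa\,\mathbb EQ_j\bigr)-g(M+1).$$

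*Proof.* In any static system, a free hot item is absent from the parent only if at least $M-2R$ cold items are younger. The cold items have total rate at most $1/2$, so this has probability at most
$$(1+1/R)^{-(M-2R)}\le n^{-3}. \tag{3}$$

Let $G^\circ$ be $G$ without the terms $gp_jq_j$ for hot items $j$. Let $S^\circ$ be a set of $K$ hot items containing all good ones. We claim that every set $S$ that the edge can hold satisfies
$$G^\circ(S)\ge G^\circ(S^\circ)+\Delta\cdot\#\{\text{good items outside }S\}. \tag{4}$$

First fill the empty slots of $S$ and replace its cold items by hot ones, using missing good items first. By Lemma 2, each step lowers $G^\circ$ by at least $a/(2R)-(a+2g)/(20M)\ge\Delta$.

Next exchange a held ordinary item for a free good one. After relabeling, this raises the touch rate of one free hot item by $\varepsilon b$, and lowers that of one held item from $b$ to $(1-\varepsilon)b$. By (3), the first change removes at most $n^{-3}$ cold items from the parent in expectation.

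For the second change, let $I$ be the $M$th youngest of the other items and $T$ its age. The expected number of cold items in the parent rises by
$$\mathbb E\bigl[\mathbf 1(I\text{ is cold})\,\bigl(e^{-(1-\varepsilon)bT}-e^{-bT}\bigr)\bigr].$$
The total touch rate is at most $1.1$. Given the $M-1$ youngest items, the remaining cold items have total rate at least $0.45$. So $I$ is cold with probability at least $0.4$. Chernoff bounds give $M/2\le T\le L$ with probability $1-o(1)$. The expectation is thus at least $c\varepsilon\beta$. The exchange lowers $G^\circ$ by at least $g(c\varepsilon\beta-n^{-3})/(20M)\ge\Delta$, which proves (4).

By Lemma 1, applied to the cold items, the expected total cost is at least
$$\mathbb E\int_0^nG^\circ(S_t)\,dt-gM+\sum_{j\text{ hot}}\bigl(g\,\mathbb EX_j+\kappa\,\mathbb EQ_j\bigr).$$
Also $G^*\le G^\circ(S^\circ)+gn^{-3}$ by (3). Combining these with (4) proves the lemma. □

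**Lemma 7.** *Let instances 0 and 1 differ only in that $j$ is ordinary in the first and good in the second. The laws of the edge's history are within total variation $\sqrt{\mathcal K_j}+o(1)$, where*
$$\mathcal K_j=C\varepsilon^2\Bigl[\frac bR\,\mathbb E_0H_j+\ell^2(\mathbb E_0X_j+1)+\mathbb E_0Q_j\Bigr].$$

The factor $1/R$ is the essential point. It arises because the cross requests for a held item are hidden among those for the foreign items.

*Proof.* We construct an observer who knows more than the edge, and bound the Kullback–Leibler divergence of its observations.

*The observer.* At time 0 it receives the policy's random seed, all edge requests, and all cross requests for hot items other than $j$. It also receives the foreign requests before time 0 and all lookup answers for items other than $j$. These data have the same law in both instances. Lookups for $j$ are shown as they occur.

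The observer then watches the parent's recency list in real time. A foreign item appears under a fresh anonymous *tag* each time it enters the list, and keeps that tag until eviction. Item $j$ alternates between two modes.

- *Named mode* holds at time 0 and after every edge miss for $j$. The list is displayed as if the cross requests for $j$ not yet shown had not occurred. While $j$ remains in the displayed list, that list has the same items as the true one, and the other items are in their true order. When $j$ is about to leave it, an *inspection* shows the cross requests for $j$ since the later of its last edge miss and its last inspection. The display is then corrected. If $j$ has really left the parent, an anonymous spell begins.
- During an *anonymous spell*, the true list is displayed, with $j$ treated like a foreign item. The spell ends at the next edge miss for $j$. The observer is then told the *location* of $j$, which is either a tag or "out".

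This information determines the edge's history.

*Regularity.* Let $\mathcal E$ be the event that both of the following hold.

- Every interval of length $L$ in $[-n,n]$ contains edge requests for every hot item and for at least $M+K$ distinct cold items.
- Fewer than $M-2R$ cold requests lie between time 0 and the last earlier edge request for $j$.

The initial data determine $\mathcal E$. By (3) and Chernoff bounds on intervals of length $L/2$, it has probability $1-o(1)$. On $\mathcal E$, item $j$ is in the initial displayed list. Also, no item stays in the list for time $L$ without a displayed touch.

Let $\sigma$ be the first time $x\ge0$ at which either some tag has been requested more than $\ell$ times since time 0, or more than $R/32$ tags have been in the list during $[x-\ell L,x]\cap[0,\infty)$.

On $\mathcal E$, the first case requires $\ell+1$ cross requests for one item with gaps at most $L$. Up to time $n$ this has probability at most $(R+1)bn\beta^\ell=o(1)$. The second case requires more than $R/32$ cross requests for $j$ and the foreign items in one of $n+1$ fixed intervals of length $2\ell L$. Each count is Poisson with mean at most $R/250$, so this has probability at most $(n+1)2^{-R/32}=o(1)$. It therefore suffices to work on $\mathcal E$ and stop the observations at $\min\{\sigma,n\}$.

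*The posterior location of $j$.* During a spell, let $O\ge R/2$ be the number of the $R+1$ anonymous items that are outside the parent. Put $\varepsilon_0=0$ and $\varepsilon_1=\varepsilon$.

In instance $v\in\{0,1\}$, the total request rate of these items does not depend on the location of $j$. So the posterior $\pi^v$ is constant between observed events. It is proportional to weights $u^v$ that start with $u^v(\mathrm{out})=1$ and all other weights zero. By Bayes' rule they change as follows.

- A request for tag $k$ multiplies $u^v(k)$ by $1-\varepsilon_v$.
- A new tag $k$ gets weight $(1-\varepsilon_v)u^v(\mathrm{out})/O$. Then $u^v(\mathrm{out})$ is multiplied by $1-1/O$, and $O$ decreases by one.
- The eviction of tag $k$ adds $u^v(k)$ to $u^v(\mathrm{out})$, and $O$ increases by one.

We have $u^0=\pi^0$. The updates preserve the bounds $\pi^0(k)\le2/R$ and $\pi^0(\mathrm{out})/O\le2/R$. Since there are at most $R/32$ tags, $\pi^0(\mathrm{out})\ge1/2$.

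Let $\rho=u^1/u^0$ on the common support, and $\eta=4\varepsilon\ell$. We claim that every tag $k$ in the support satisfies
$$|\log\rho(k)-\log\rho(\mathrm{out})|\le\eta. \tag{5}$$

We argue by induction over events. The ratio $\rho(\mathrm{out})$ changes only when a tag is evicted. It is then averaged with that tag's ratio, which receives weight at most $4/R$. By (5), each eviction changes $\log\rho(\mathrm{out})$ by at most $8\eta/R$.

A tag $k$ in the support has existed for at most $\ell L$ time, so at most $R/32$ evictions of tags have occurred since its birth. They have changed $\log\rho(\mathrm{out})$ by at most $\eta/4$. Meanwhile, $\rho(k)$ equals the value of $\rho(\mathrm{out})$ at its birth times at most $\ell$ factors $1-\varepsilon$. These factors contribute at most $\eta/2$ to the logarithm. This proves (5).

Consequently $e^{-2\eta}\le\pi^1/\pi^0\le e^{2\eta}$, and $\pi^1(k)\le4/R$ for every tag.

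*The divergence.* We apply the chain rule. For point processes, intensities $\lambda_0$ and $\lambda_1$ contribute at rate $\lambda_0\log(\lambda_0/\lambda_1)-\lambda_0+\lambda_1\le(\lambda_0-\lambda_1)^2/\lambda_1$. Only four kinds of observations have different conditional laws in the two instances.

1. During a spell, tag $k$ has intensity $b(1-\varepsilon_v\pi^v(k))$, and new tags have intensity $b(O-\varepsilon_v\pi^v(\mathrm{out}))$. The divergence rate is at most $Cb\varepsilon^2\bigl(\sum_k\pi^1(k)^2+1/O\bigr)\le Cb\varepsilon^2/R$.
2. Revealing the location at the end of a spell contributes at most $\chi^2(\pi^0\|\pi^1)\le C\eta^2$.
3. An inspection shows the cross requests for $j$ on an interval of length at most $L$. No earlier observation depends on these requests, so they are conditionally Poisson and contribute at most $C\varepsilon^2$.
4. A lookup for $j$ contributes $-\log(1-\varepsilon)-\varepsilon\le\varepsilon^2$.

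In instance 0, the miss that ends a spell goes to the backend with conditional probability $\pi^0(\mathrm{out})\ge1/2$. So the expected number of spells is at most $2\mathbb E_0X_j+1$.

Each inspection starts a spell with conditional probability at least $e^{-\beta}\ge1/2$. So the expected number of inspections is at most twice that of spells.

Finally, $j$ is free for at most $L$ time in each spell. The total duration of the spells is thus at most $H_j$ plus $L$ per spell. Adding the four contributions gives $\mathcal K_j$, and Pinsker's inequality completes the proof. □

*Proof of Theorem 2.* Let $B_0=\Delta Kn/4=c\alpha\sqrt{KRn}/\ell^2$. For large $n$ we have $g(M+1)\le B_0$. We may assume that the regret is at most $B_0$ on every instance with $K-1$ good items, since otherwise we are done.

On such an instance, Lemma 6 gives $\sum_j\mathbb EX_j\le2B_0/g$ and $\sum_j\mathbb EQ_j\le2B_0/\kappa'$. Also $\sum_jH_j\le Kn$. Averaging over the $R-K+1$ ordinary items and using (1),
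$$\operatorname*{avg}_j\mathcal K_j\le C\varepsilon^2\Bigl[\frac{Kn}{R^3}+\frac{\ell^2B_0}{\kappa'R}\Bigr]\le C\Bigl[\alpha^2+\frac{\alpha^3R^{5/2}}{\kappa'\sqrt{Kn}}\Bigr]\le C\alpha^2 .$$
Now make a uniformly chosen ordinary item $j$ good. By Lemma 7, for small $\alpha$ its expected holding time is at most
$$\frac{Kn}{R-K+1}+(C\alpha+o(1))\,n\le\frac n2 .$$

Choose the original $K-1$ good items uniformly. The resulting $K$ good items then form a uniform subset, and $j$ is uniform within it. By Lemma 6 the average regret over these instances is at least $\Delta Kn/2-g(M+1)\ge B_0$. This proves the first claim.

For the second claim, take $K+1$ items, $M=K+1$ and no cross traffic. Every miss then costs $a$. Give two items the rates $(1\pm\delta)/(2K)$ and the others rate $1/K$, where $\delta=c\sqrt{K/n}$. Every cache state except the optimal one pays at least $a\delta/K$ extra per unit time. Exchanging the two special rates changes the optimal state, and the two instances have divergence $O(n\delta^2/K)$. For small $c$ their total variation distance is at most $1/2$. Their regrets therefore sum to at least $an\delta/(2K)$. □

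## Appendix C: Proof of Lemma 2

Raising the rate replaces $A_j$ by $\min\{A_j,Y\}$, with an independent $Y\sim\mathrm{Exp}(x)$. No other item can enter the parent. The only one that can leave is the $M$th youngest of the other items, $I$, and only if $Y<A_I$. The decrease is thus at most
$$\mathbb E\bigl[p_I\mathbf 1(I\in V)\min\{1,xA_I\}\bigr].$$
This is at most $\max_{i\in V}p_i$. It is also at most $x+x\,\mathbb E\max_{i\in V:\,p_i>x}p_iA_i$. The maximum is over fewer than $1/x$ independent variables, each dominated by $\mathrm{Exp}(1)$, so its mean is at most $1+\log(1/x)$. Finally, freeing $j$ raises its touch rate by $p_j$, which gives (2). □

## Appendix D: Proof of Lemma 3

Put $w=2\Lambda\bar p$. Every item outside $F$ has $p_i\le w$. *Mark* each free item independently with probability $p_i/w$, and leave held items unmarked. Then $U(S)/w$ is the expected number of marked items among the $M$ youngest.

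Describe an item by the law of its age and mark. For signed measures $\mu_1,\dots,\mu_k$ on such pairs, let $\langle\mu_1\cdots\mu_k\rangle$ be the integral of the number of marked items among the $M$ youngest, against the product measure. This form is symmetric and multilinear, so we may treat the measures as commuting variables.

Changing one item changes the integrand by at most 1. So, with $\|\cdot\|$ the total variation norm,
$$|\langle\mu_1\cdots\mu_k\rangle|\le\prod_i\|\mu_i\|\quad\text{whenever some }\mu_i\text{ has total mass }0. \tag{6}$$

A *background* is a product of any number of laws, each with an exponential age and an independent mark. Rate zero is allowed for unmarked items. Such a law is *elementary* if its rate lies in $[n^{-10},3n]$.

**Lemma 8.** *Let $1\le D\le n$ and $0<\delta<1$. There is a computable map $\Phi$ from products of at most $D$ elementary laws to $\mathbb R^{d_0}$, with $d_0=O\bigl(D(D+\log(n/\delta))^2\bigr)$, with the following property. For every background $W$ there is $\theta_W$ such that*
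$$|\langle W\mu\rangle-\theta_W\cdot\Phi(\mu)|\le\delta\quad\text{for all such products }\mu .$$

*Proof.* Let $\varphi_k(\tau)$ be the probability that at most $k$ items of $\mu$ have age below $\tau$. Let $\psi_k(\tau)$ be the probability that the $k$th youngest item of $\mu$ exists, is marked, and has age below $\tau$.

The background item of rank $M-k$ is in the parent exactly when at most $k$ items of $\mu$ are younger. The item of rank $k$ in $\mu$ is in the parent exactly when it is younger than the background item of rank $M-k+1$. We take the latter age to be 0 if the rank is nonpositive, and $\infty$ if there is no such item. Hence
$$\langle W\mu\rangle=\text{const}_W+\sum_{k=0}^{D-1}\int\varphi_k\,dW_k+\sum_{k=1}^{D}\int\psi_k\,dW_k',$$
where $W_k$ and $W_k'$ are measures on $[0,\infty]$ of mass at most 1 that depend only on $W$. It suffices to approximate these $2D$ functions uniformly within $\delta/(2D)$ in a fixed linear space.

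Outside $[\delta/(6nD^2),\ n^{10}\log(2D^2/\delta)]$, each function is within $\delta/(2D)$ of its value at $0$ or at $\infty$. Cover this range by $O(\log(n/\delta))$ intervals $[x,2x]$.

For $\operatorname{Re}\tau>0$ we have $|e^{-\nu\tau}|+|1-e^{-\nu\tau}|\le3$. So $\varphi_k$ extends analytically to this half-plane, with $|\varphi_k|\le3^D$. Also
$$\psi_k(\tau)=\sum_i\mathbb P(i\text{ is marked})\int_0^\tau\nu_ie^{-\nu_iy}\,\mathbb P(\text{exactly }k-1\text{ other items of }\mu\text{ have age}<y)\,dy .$$
Integrating along a ray gives $|\psi_k(\tau)|\le D3^D|\tau|/\operatorname{Re}\tau$.

Both functions are thus bounded by $5D3^D$ on the disc with center $3x/2$ and radius $x$. By Cauchy's estimate, their Taylor polynomials of degree $O(D+\log(1/\delta))$ have the required accuracy on $[x,2x]$. Let $\Phi$ list all these Taylor coefficients, the values at $0$ and $\infty$, and the constant 1. □

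Lemma 8 does not apply directly, because the items of $J\setminus S$ form a background that varies with $S$. The next argument removes this dependence.

*Proof of Lemma 3.* For $j\in J$, let $f_j$ be its law when free and $h_j$ its law when held. In $h_j$, replace the rate $b_j$ by $\max\{b_j,n^{-10}\}$. By Lemma 2 this changes $U(S)$ by at most $K\omega(n^{-10})$. Define $\hat f_j$ and $\hat h_j$ in the same way from the estimates. They are elementary, and accuracy gives
$$\|f_j-\hat f_j\|,\ \|h_j-\hat h_j\|\le\xi:=C\ell/\sqrt Q .$$

*Step 1: reference items.* Partition $J$ into $O(K^2\ell)$ classes in which $\hat p_j/w$ and $\log(\hat b_j+\hat p_j)$ each vary by at most $c/K$. Within a class, $\|\hat f_i-\hat f_j\|\le1/(4K)$.

Put $m=20\ell$. In each class choose $K(m+1)$ *references*, or all its items if there are fewer. Their total number is $D=O(K^3\ell^2)$. Since $Q\ge\Gamma$, we have $\xi\le\xi_0:=1/(8(D+K))$. Thus $\|f_i-f_j\|\le1/(2K)$ within a class. Also $D+K\le\Gamma\le n$, because Step 1 of the algorithm did not apply.

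*Step 2: a fixed background.* Given $S\in\mathcal A$, assign to each non-reference $j\in S\cap J$ its own $m$ references $j_1,\dots,j_m$, chosen from its class and outside $S$. Telescoping gives
$$\prod_{k=1}^mf_{j_k}=f_j\,P_j+\prod_{k=1}^m(f_{j_k}-f_j),\qquad P_j=\sum_{r=1}^m\ \prod_{k<r}(f_{j_k}-f_j)\prod_{k>r}f_{j_k}. \tag{7}$$

In the product of laws that defines $U(S)$, replace each block $\prod_kf_{j_k}$ by $f_jP_j$. By (6) and (7), the total error is at most $(1+2^{-m})^K-1\le n^{-10}$. The product now contains $f_j$ for every non-reference $j\in J$, whether or not $j$ is held. Therefore
$$U(S)=w\langle WE_S\rangle+O(n^{-2}).$$
Here $W$ is the background of all non-references, with $F$ held and the rest free. It does not depend on $S$. The remaining factor is the degree-$D$ polynomial
$$E_S=\prod_{\text{references }i\in S}h_i\ \prod_{\text{unassigned references }i\notin S}f_i\ \prod_{\text{non-references }j\in S\cap J}h_jP_j .$$

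*Step 3: expansion around the estimates.* Write each variable $v\in\{f_i,h_i:i\in J\}$ of $E_S$ as $\hat v+(v-\hat v)$. Expand, keeping each difference $\hat f_{j_k}-\hat f_j$ as one factor. The norms of the terms with exactly $r$ error factors sum to at most the degree-$r$ term of the power series
$$\Psi(\xi)=(1+\xi)^D\bigl(1-\tfrac1{4K}-2\xi\bigr)^{-K}.$$
This series has nonnegative coefficients, and $\Psi(\xi_0)\le3$. Error factors have mass zero. By (6), the terms with more than $s$ of them contribute to $U(S)$ at most
$$3w(\xi/\xi_0)^{s+1}=\tilde O\bigl(\bar p\,Q^{-(s+1)/2}\bigr).$$

Let $\hat E_S$ and $\partial_v\hat E_S$ be $E_S$ and its formal partial derivatives, evaluated at the estimates. The terms with zero and with one error factor are
$$\langle W\hat E_S\rangle\qquad\text{and}\qquad\sum_v\Bigl(\langle Wv\,\partial_v\hat E_S\rangle-\langle W\hat v\,\partial_v\hat E_S\rangle\Bigr).$$
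The backgrounds $W$, $Wv$ and $W\hat v$ do not depend on $S$. Each of $\hat E_S$ and $\partial_v\hat E_S$ is a known combination of products of elementary laws, whose coefficients have absolute sum at most $4^D$.

Apply Lemma 8 with $\delta=4^{-D}n^{-10}$, and extend $\Phi$ linearly to these combinations. For $s=0$, take $\phi(S)=\Phi(\hat E_S)$. For $s=1$, append $\Phi(\partial_v\hat E_S)$ for each of the $2|J|$ variables. The added error is $O(n^{-2})$, and the dimension is $\tilde O(|J|^s)=\tilde O(\bar p^{-s})$. □

## Appendix E: Proof of Lemma 4

Call an edge request for $V$ in $(0,z]$ *counted*. Its *window* is the interval since the previous touch of its item. It is *critical* if exactly $M-1$ other items were touched in its window.

We use the Poincaré inequality for a Poisson process with intensity measure $\lambda$ [14, Ch. 18]. It states that $\operatorname{Var}X\le\int\mathbb E(D_eX)^2\,\lambda(de)$ for square-integrable $X$, where $D_eX$ is the change caused by adding the point $e$. Adding a touch of item $k$ at time $x$ has three possible effects.

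1. The new touch may itself be counted. Such points have measure at most $z$.
2. The next touch of $k$ may be counted, and its outcome may change. Windows of $k$ have mean length $1/\nu_k$, so such points have expected measure at most $z$.
3. Counted requests for other items may turn from hits into misses. Each such request is critical, and its window contains $x$ but no touch of $k$.

Let $Y$ be the largest number of windows of critical requests that share a point. Let $Z$ be the sum, over critical requests, of the window length times the total rate of the other items untouched in that window. The third effect is at most $Y$, and its integral against $\lambda$ is at most $Z$. Hence
$$\operatorname{Var}X\le6z+3\,\mathbb E[YZ].$$

Fix $i\in V$. Let $r_i(\tau)$ be the expectation of the total rate of the other items with age above $\tau$, multiplied by the indicator that exactly $M-1$ of them have age below $\tau$. This is the density of the $M$th smallest of the other ages, so $\int r_i\le1$. Therefore
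$$\mathbb EZ=z\sum_{i\in V}p_i\int_0^\infty\tau\nu_ie^{-\nu_i\tau}r_i(\tau)\,d\tau\le z .$$

It remains to bound $Y$. Except with probability $n^{-C}$, two bounds hold throughout $[0,z]$. Every $i\in V$ has age at most $C'\ell/p_i$, and every unit interval contains at most $C'\ell$ edge requests.

Fix an integer $x\in[0,z]$. At a later time $x'$, only the item in the last position of the parent can produce a critical request. If its window contains $x$, its age is at least $x'-x$. Until the age bound fails, such requests thus have intensity at most $\min\{1,C'\ell/(x'-x)\}$. The integral of this intensity is $O(\ell^2)$.

A counting process with compensator at most $\mu$ exceeds $2\mu+y$ with probability at most $e^{-y}$. So, except with probability $O(n^{-C})$, each integer in $[0,z]$ lies in $O(\ell^2)$ critical windows. A window containing a real $x$ either contains $\max\{0,\lceil x\rceil\}$ or ends within one time unit of $x$. Hence $Y=O(\ell^2)$ with the same probability.

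Finally, $Y$ is at most the number of counted requests, and $Z$ is at most $n+1$ times their total window length. Each window length is exponential with mean at most $n$, so $\mathbb E(YZ)^2\le n^{O(1)}$. For large $C$, Cauchy–Schwarz bounds the contribution of the exceptional event by 1. □

## Appendix F: Proof of Lemma 5

*Optimal sets.* Suppose Step 1 does not apply, and let $S^*$ be optimal. By (2), $|S^*|=K$.

If some $j\in F$ is missing from $S^*$, choose $k\in S^*$ with $\hat p_k\le\bar p$. By (2), removing $k$ costs at most $C\ell\bar p$, while adding $j$ gains at least $a\Lambda\bar p/2$.

If some $k\in S^*$ has $\hat p_k<\bar p/\Lambda$, choose $j\notin S^*$ with $\hat p_j\ge\bar p$. Removing $k$ costs at most $C\ell\bar p/\Lambda$, while adding $j$ gains at least $a\bar p/2$.

For $\Lambda/\ell$ large, either exchange contradicts optimality. So $S^*\in\mathcal A$, and (2) also gives
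$$G(F)\le G^*+\tilde O(\bar p). \tag{8}$$

*Light items.* Call $i$ *light* if $p_i<2t^{-1/2}$, and *heavy* otherwise. On accurate estimates, all heavy items belong to $\mathcal P$, and no light item is held before time $2t$.

A light item therefore has the same age as in the static system $\emptyset$, while all other items are at least as old as they are there. Its requests cost no more than in that system. By Lemma 2, the cost rate of the light items in that system exceeds their cost rate under any set of at most $K$ heavy items by at most $2gKt^{-1/2}$. We may thus charge the light items at their static rate under any such set, at a total loss of $\tilde O(\sqrt t)$.

*Measuring periods.* Every item of $\mathcal P$ has $p_i\ge t^{-1/2}/2$. With probability $1-n^{-10}$, each of them is requested at the edge in every subinterval of the epoch of length $u/2$. We work on this event.

In a run for $S$, all of $S$ is loaded during the first half of the warm-up. From then on, the touches are those of the static system $S$. Every item of $\mathcal P\setminus S$ is touched during the second half. Whether a request hits in the parent depends only on the touches since the previous touch of its item.

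During the measuring period, the outcomes for $\mathcal P$ therefore equal those of a static system driven by the same requests during the run and by an independent past. Different runs use disjoint requests and independent pasts. This proves the coupling claim. It also shows that the heavy items incur their static cost rate during measuring periods.

*Warm-ups.* The first warm-up costs $O(u)$ in expectation. From time $t+u/2$ onward, the edge holds $F$.

Consider a miss for a heavy item after time $t+u$ whose previous edge request was also a miss. Its previous touch is the same as in the static system $F$. The touches since then are a subset of those in that system, so the miss costs no more than it does there. Every other miss for a heavy item follows an eviction from the edge, and there are at most $K$ evictions per run.

The run times are fixed at the start of the epoch, and there are $\tilde O(d)$ runs. By (8), the later warm-ups contribute regret $\tilde O(d\,u\,\bar p+d)$. This is $\tilde O(\sqrt t)$, because $d\bar p=\tilde O(1)$ and $1/\bar p\le\sqrt t$.

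*The case of Step 1.* Let $S$ be the set played. Every item outside $S$ has $p_i=\tilde O(t^{-1/2})$. For an optimal $S^*$, (2) gives
$$G(S)\le G(S\cup S^*)+\tilde O(t^{-1/2})\le G^*+\tilde O(t^{-1/2}).$$
Treat the epoch as one warm-up followed by one measuring period. The arguments above then give regret $\tilde O(\sqrt t)$. □
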